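# Sparse Mutation on the High-Dimensional Sphere: The Critical Mutation Rate of the (1+1)-ES with a Slowly Adapting 1/5 Success Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Akimoto, Auger and Glasmachers proved that the (1+1) Evolution Strategy with the one-fifth success rule needs $\Theta(d\log(1/\epsilon))$ expected iterations to reach precision $\epsilon$ on the $d$-dimensional sphere function. We determine how far this result extends when each coordinate is mutated only with probability $q$. Fix $q$ and the step-size factor $\alpha>1$, and let $d$ be large. If $q$ exceeds an explicit constant $q_*=0.1349\ldots$, the bound persists from every initial point without zero coordinates, up to an additive term for the initial state. If $q$ is below an explicit constant $q_\alpha$, the expected hitting time is infinite from every point outside the target. Since $q_\alpha\to q_*$ as $\alpha\to1$, the constant $q_*$ is the exact threshold in the limit of slow adaptation. Under a further explicit condition on $q$ and $\alpha$, failure is almost sure from every initial point without zero coordinates, and we find the exact number of coordinates that remain unoptimized.

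## 1 Introduction

Drift analysis came to continuous optimization from the theory of discrete evolutionary algorithms. Akimoto, Auger and Glasmachers [1] used it to prove that the (1+1)-ES with the one-fifth success rule has expected hitting time $\Theta(d\log(1/\epsilon))$ on the sphere function $f(x)=\|x\|^2$, $x\in\mathbb R^d$. Their algorithm perturbs every coordinate in every iteration. Discrete algorithms usually mutate each position independently with some probability $q$, the *mutation rate*.

We ask how far $q$ can be lowered before the theorem of [1] fails. Lowering it appears harmless. The mutation stays symmetric, and its covariance stays a multiple of the identity. When $qd$ is large, small steps succeed with probability almost $1/2$ at almost every point. Nevertheless there is a phase transition.

**The algorithm.** We change only the mutation. For $q=1$, Algorithm 1 is the algorithm of [1].

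> **Algorithm 1: (1+1)-ES with 1/5 success rule and mutation rate $q$**
>
> **Input:** $m_0\in\mathbb R^d$, $\sigma_0>0$. **Parameters:** $\alpha>1$, $q\in(0,1]$.
>
> For $t=0,1,2,\dots$
> 1. Put each index into $S_t\subseteq\{1,\dots,d\}$ independently with probability $q$.
> 2. Let $g_t$ have independent standard normal entries on $S_t$ and zeros elsewhere. Set $x_t=m_t+\sigma_tg_t$.
> 3. If $f(x_t)\le f(m_t)$, set $(m_{t+1},\sigma_{t+1})=(x_t,\alpha\sigma_t)$. Otherwise set $(m_{t+1},\sigma_{t+1})=(m_t,\alpha^{-1/4}\sigma_t)$.

Let $T_\epsilon=\min\{t:\|m_t\|\le\epsilon\}$, and call a vector *generic* if it has no zero entry. For fixed $q$ and $\alpha$, and all large $d$, we prove the following.

- If $q>q_*=0.1349\ldots$ and $m_0$ is generic, then $\mathbb E[T_\epsilon]=\Theta(d\log(\|m_0\|/\epsilon))$, up to an additive term independent of $\epsilon$ (Theorem 1).
- If $q<q_\alpha$, then $\mathbb E[T_\epsilon]=\infty$ whenever $\epsilon<\|m_0\|$ (Theorem 2). Here $q_\alpha\uparrow q_*$ as $\alpha\downarrow1$.
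- If $1-(1-q)^k<q_\alpha$ and $1-(1-q)^{k+1}>q_*$ for some $k\ge1$, and $m_0$ is generic, then $m_t$ converges almost surely to a point with exactly $k$ nonzero entries (Theorem 3).

**Drift near a coordinate axis.** Suppose that one coordinate is much larger than all others and than the step size. An iteration that mutates it succeeds with probability about $1/2$. This guarantees a success rate of about $q/2$, which suggests the threshold $q=2/5$. Indeed, the method of [1] cannot go below $2/5$ (Proposition 1).

The true threshold is lower. When the large coordinate decides the comparison, the mutations of the small coordinates are accepted regardless of their quality. This pushes the small coordinates away from zero and makes them easier to improve. The resulting extra successes raise the step size. Above $q_*$ this feedback grows until the step size is large enough to optimize the large coordinate. Our potential function therefore rewards the algorithm for making most coordinates *worse*.

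**Related work.** Runtime analysis of the (1+1)-ES goes back to Jägersküpper [10, 11]. Auger and Hansen [4] proved linear convergence by Markov chain methods. The drift approach of [1] has since been extended to much wider classes of functions [2, 12], most recently to smooth Polyak–Łojasiewicz functions [8]. These results use isotropic or nondegenerate Gaussian mutations. The study [13] finds evolution strategies largely insensitive to replacing the Gaussian by other continuous distributions.

Premature convergence is known near unfavorable points of the objective [5] and for a mixed-integer variant [7]. The closest general theory concerns probabilistic direct search. Gratton et al. [6] prove convergence when a direction at a uniformly acute angle to the negative gradient is drawn with probability at least the target success rate. Near an axis, this condition fails for $q<2/5$. Huang and Zhang [9] prove non-convergence when the probability of drawing any descent direction is below the target rate. At generic points that probability is here almost $1/2$. Our transition thus lies in the gap between the two criteria.

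We borrow the truncation of progress and the three step-size regimes from [1]. The hit-and-run bound comes from [11, 1], and the Gaussian approximation of a single step is classical [14]. Balancing the inward and outward motion relative to an axis is familiar from approximate analyses of ridge functions [3].

**Outline.** Section 2 defines the critical rate, and Section 3 studies a single iteration. Section 4 constructs the potentials, states their drift, and derives the main theorems. All proofs are collected in the appendix.

**Notation.** The standard normal density and distribution function are $\varphi$ and $\Phi$. We write
$$s=qd,\qquad h=\log\alpha,\qquad \bar\sigma=d\sigma/\|m\|.$$
The vector $m_J$ agrees with $m$ on the index set $J$ and vanishes elsewhere, and $m_{t,i}$ is the $i$-th entry of $m_t$. In one-step statements the state $(m,\sigma)$ is fixed, a prime denotes the next value, and $\Delta F=F'-F$. Positive and negative parts are marked by $^+$ and $^-$. The positive constants $c,C$ may change from line to line. If $m_0$ is generic, then almost surely every $m_t$ is generic.

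## 2 The Critical Rate

For a standard normal variable $\xi$ and $z>0$, put
$$\gamma(z)=\mathbb E[(\xi/z-1)^+]=\frac{\varphi(z)}z-\Phi(-z).$$
We set $\gamma(z)$, $\Phi(-z)$ and $z\varphi(z)$ to zero at $z=\infty$.

The following picture motivates the definition, but is not used in the proofs. Suppose a very large coordinate is mutated with probability $Q$. Such an iteration succeeds with probability $1/2$, and then adds about $\sigma^2s$ to the squared norm of the other coordinates. Any other iteration succeeds with probability $\Phi(-z)$, where $z$ is a normalized step size, and removes $\sigma^2s\gamma(z)$ on average. The success rate is $p$, and the two effects cancel, when
$$\frac Q2+(1-Q)\Phi(-z)=p,\qquad \frac Q2=(1-Q)\gamma(z).\tag{1}$$

**Lemma 1.** *For $p\in(0,1/2)$, system (1) has a unique solution $(z(p),Q(p))\in(0,\infty)\times(0,1)$. Both functions are continuous, $z$ is strictly decreasing, and $Q$ is strictly increasing. Moreover $z(1/5)>1$.*

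Define
$$(z_*,q_*)=\big(z(\tfrac15),Q(\tfrac15)\big),\qquad (z_\alpha,q_\alpha)=\big(z(p_\alpha),Q(p_\alpha)\big),\qquad p_\alpha=\frac1{1+\alpha^{1/2}+\alpha+\alpha^{3/2}+\alpha^2}.$$
Then $0<q_\alpha<q_*$, and $q_\alpha\to q_*$ as $\alpha\to1$. Numerically, $z_*\approx1.0228$, $q_*\approx0.1349$ and $q_{1.1}\approx0.116$.

The algorithm need not be near the equilibrium (1). The next lemma supplies inequalities that hold for all step sizes. Put
$$\Gamma(z,Z)=(z^2+1)\Phi(-Z)-Z\varphi(Z)-\tfrac15 .$$

**Lemma 2.**

*(a) Let $\nu=z_\alpha^{-2}$ and $0\le Q\le q_\alpha$. For all $Z\in(0,\infty]$,*
$$\frac{Q(1+\nu)}2+(1-Q)\big(\nu\Phi(-Z)-\gamma(Z)\big)-\nu p_\alpha\le-\frac{q_\alpha-Q}2 .$$

*(b) The function $\Gamma(z,\cdot)$ is strictly decreasing on $[0,z]$. If $q_*<Q\le1$, then*
$$F_Q(z):=Q\,\Gamma(z,0)+(1-Q)\,\Gamma(z,z)>0\qquad\text{for all }z\ge0 .$$

## 3 Probability of Success under Sparse Mutation

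For one iteration with index set $S$, mutation $g$ and offspring $x$, define
$$\rho=\|m_S\|,\qquad \xi=-\frac{\langle m,g\rangle}{\rho},\qquad \chi=\frac{\|g\|^2}{s},\qquad Z=\frac{\sigma s}{2\rho}.$$
If $\rho=0$, let $Z=\infty$ and let $\xi$ be an independent standard normal variable. In all cases $\xi$ is standard normal and independent of $S$, and
$$\|x\|^2-\|m\|^2=\sigma^2s\,(\chi-\xi/Z).\tag{2}$$
The success indicator is therefore $I=\mathbf 1_{\{\xi/Z\ge\chi\}}$. We write $P=\mathbb E[I]$ and $I^\circ=\mathbf 1_{\{\xi\ge Z\}}$. The normalized step size $Z$ depends on $S$ and need not be concentrated, even in high dimension.

**Lemma 3.** *The following hold in every state.*

*(a) $\mathbb E[\chi]=1$, $\operatorname{Var}\chi\le3/s$ and $\Pr(I\ne I^\circ)\le4s^{-1/3}$. In particular, $|P-\mathbb E[\Phi(-Z)]|\le4s^{-1/3}$.*

*(b) If $S\ne\emptyset$, then $\mathbb E[I\,F(g)\mid S]\le\frac12\mathbb E[F(g)\mid S]$ for every even function $F\ge0$. If $\rho=0$, then $Ig=0$. If $\rho>0$, then*
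$$\mathbb E[Ig\mid S]=-\frac{m_S}{\rho}\,\mathbb E[I\xi\mid S],\qquad 0\le\frac\sigma\rho\,\mathbb E[I\xi\mid S]\le\frac2{|S|}.$$

*(c) $\Pr(\rho^2\ge q\|m\|^2/4)\ge q$ and $\mathbb E[1/|S|;\,S\neq\emptyset]\le2/s$.*

*(d) If $m_i\ne0$, then $\mathbb E[(\log^-|x_i/m_i|)^2\mid S]$ is bounded by an absolute constant.*

## 4 Potentials and Drift

We first show that a new kind of potential is needed. We then construct one that proves convergence above $q_*$, and another that proves failure below $q_\alpha$.

### 4.1 Potentials That See Only the Distance

The potential of [1] is at least $\log\|m\|$ and depends only on $\|m\|$ and $\sigma$. In high dimension, no such function works for a fixed $q<2/5$.

**Proposition 1.** *Assume $q/2+(1-q)^d<1/5$. There are no constants $A,b>0$ and no measurable real function $V(\|m\|,\sigma)\ge\log\|m\|$ such that $\mathbb E[\max\{\Delta V,-A\}]\le-b$ in all states with $m$ generic.*

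### 4.2 The Bulk

We need a measure of the size of $m$ that ignores a few large entries. For $\ell>0$ put
$$\psi_\ell(a)=\frac{\ell a^2}{\ell+a^2},\qquad X_\ell(m)=\sum_{i=1}^d\psi_\ell(m_i),$$
and define the *bulk* of $m$ by
$$B(m)=\sup_{\ell>0}\big(X_\ell(m)-\sqrt d\,\ell\big).$$
It is a smooth substitute for the sum of all but the $\sqrt d$ largest squared entries. Because it is a supremum, its next value can be bounded from below by testing a single $\ell$. Let $\mu(m)$ be the $\lceil d/2\rceil$-th largest of the numbers $|m_i|$.

**Lemma 4.** *The function $B$ is homogeneous of degree two and nondecreasing in each $|m_i|$. If $d\ge64$ and $m$ is generic, then*
$$d\,\mu(m)^2/8\le B(m)\le\|m\|^2,$$
*and the supremum is attained at the unique $\ell_*$ with $\sum_i\big(m_i^2/(\ell_*+m_i^2)\big)^2=\sqrt d$.*

The bulk can shrink when the step size is small, and the step size can shrink when the bulk is small. We combine them into
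$$\Psi(m,\sigma)=\log B(m)+\beta\log\sigma,\qquad \beta=\frac{16}{5hd}.$$
This choice of $\beta$ gives
$$\beta\,\mathbb E[\Delta\log\sigma]=\frac4d\Big(P-\frac15\Big).\tag{3}$$
The following is the main estimate of the paper.

**Proposition 2.** *Fix $q\in(0,1]$ and $Q\in(q_*,1]$. There are $\zeta\in(0,1]$ and $c_0,C_0,d_0>0$, depending only on $q$ and $Q$, such that for $d\ge d_0$, every $\alpha>1$, and every state with $m$ generic:*

*(a) $\mathbb E[\Delta\Psi]\ge-C_0/d$;*

*(b) if $\Pr(Z\le\zeta)\ge Q$, then $\mathbb E[\Delta\Psi]\ge c_0/d$.*

### 4.3 Truncated Drift above the Critical Rate

Following [1], we cut off unusually large progress. Let $Y_0=\log\|m_0\|$ and
$$Y_{t+1}=Y_t+\max\Big\{\log\frac{\|m_{t+1}\|}{\|m_t\|},-\frac1d\Big\},$$
so that $Y_t\ge\log\|m_t\|$. For parameters $u,L\ge1$, define the nonnegative penalty
$$\Pi(m,\sigma)=\log\frac{\|m\|^2}{B(m)}+\beta\Big(\log\frac u{\bar\sigma}+L\log^+\frac{\bar\sigma}u\Big).$$

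**Proposition 3.** *Fix $q\in(q_*,1]$ and $\bar\alpha>1$. There are $u,L\ge1$ and $v,c,C>0$, depending only on $q$ and $\bar\alpha$, with the following property. If $1<\alpha\le\bar\alpha$, $d\log\alpha\ge C$, and $m_0$ is generic, then $V_t=Y_t+v\,\Pi(m_t,\sigma_t)$ has conditional drift at most $-c/d$ in every iteration.*

### 4.4 A Trap below the Critical Rate

For failure a quadratic potential suffices. For a nonempty index set $J$, let
$$U_J(m,\sigma)=\|m_{J^c}\|^2+\kappa\sigma^2,\qquad \kappa=\frac{s}{z_\alpha^2\,(\alpha^2-\alpha^{-1/2})}.$$

**Proposition 4.** *For every $\eta>0$ there are $c,C>0$, depending only on $\eta$, with the following property. Suppose that*
$$1-(1-q)^{|J|}\le q_\alpha-\eta,\qquad qd\ge C,\qquad d\log\alpha\ge1 .$$
*Then $\mathbb E[\Delta\sqrt{U_J}]\le-c\,q\sigma$ in every state. Consequently, for every index $i$,*
$$\mathbb E\sum_{t\ge0}|m_{t+1,i}-m_{t,i}|\le q\,\mathbb E\sum_{t\ge0}\sigma_t\le C\Big(\|(m_0)_{J^c}\|+\sigma_0\sqrt{s/h}\Big).\tag{4}$$

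The right-hand side of (4) does not depend on the entries in $J$. If these are much larger than it, they will most likely never be optimized.

### 4.5 Hit-and-Run

The lower bound on the hitting time follows from the line-search comparison of [11, 1], applied in the subspace of mutated coordinates.

**Lemma 5.** *There is an absolute constant $C$ such that $\mathbb E[\log(\|m\|/\|m'\|)]\le C/s$ in every state with $m$ generic.*

### 4.6 Bounds on the First Hitting Time

We can now state the main results. The first extends the theorem of [1] down to $q_*$.

**Theorem 1.** *Fix $q\in(q_*,1]$ and $\bar\alpha>1$. There are $c,C>0$, depending only on $q$ and $\bar\alpha$, such that the following holds whenever $1<\alpha\le\bar\alpha$ and $d\log\alpha\ge C$. For every generic $m_0$, every $\sigma_0>0$ and every $\epsilon\in(0,\|m_0\|)$,*
$$c\,d\log\frac{\|m_0\|}\epsilon\le\mathbb E[T_\epsilon]\le C\left(d\log\frac{\|m_0\|}\epsilon+d\log\frac{8\|m_0\|^2}{d\,\mu(m_0)^2}+\frac{|\log\bar\sigma_0|}{\log\alpha}\right).$$

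The middle term is $O(d)$ when the median of the $|m_{0,i}|$ is comparable to their root mean square. The next theorem shows that $q_*$ cannot be replaced in Theorem 1 by any smaller number.

**Theorem 2.** *For every $\eta>0$ there is $C>0$ such that the following holds whenever $q\le q_\alpha-\eta$, $qd\ge C$ and $d\log\alpha\ge1$. From every initial state, $m_t$ converges almost surely to a point $m_\infty$, and for each $i$,*
$$\mathbb E|m_{\infty,i}-m_{0,i}|\le C\Big(\|(m_0)_{\{i\}^c}\|+\sigma_0\sqrt{qd/\log\alpha}\Big).\tag{5}$$
*For every $\epsilon\in(0,\|m_0\|)$ we have $\Pr(T_\epsilon=\infty)>0$, and hence $\mathbb E[T_\epsilon]=\infty$.*

The rate $q$ may depend on $d$ here. For fixed $\alpha$ and large $d$, the theorem covers $q=s/d$ for every sufficiently large constant $s$. For slow adaptation, a single initial state displays both sides of the transition.

**Corollary 1.** *Fix $q\in(0,1]$. Let $d\to\infty$ and $\alpha=\alpha_d\to1$ with $d\log\alpha_d\to\infty$. Start from $m_0=(1,\frac1d,\dots,\frac1d)$ and $\sigma_0=\frac1d$.*

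- *If $q>q_*$, then $\mathbb E[T_\epsilon]=O(d\log(d/\epsilon))$, uniformly in $\epsilon\in(0,1)$.*
- *If $q<q_*$, then $\Pr(T_\epsilon=\infty)\to1$ for every fixed $\epsilon\in(0,1)$.*

Finally, the two potentials together determine the number of coordinates that are left behind.

**Theorem 3.** *Fix $\alpha>1$, $q\in(0,1)$ and an integer $k\ge1$ such that*
$$1-(1-q)^k<q_\alpha\qquad\text{and}\qquad1-(1-q)^{k+1}>q_* .$$
*For all sufficiently large $d$, every generic $m_0$ and every $\sigma_0>0$, the sequence $m_t$ converges almost surely to a point with exactly $k$ nonzero entries.*

For example, with $\alpha=1.1$ the theorem applies to $q=0.1$ with $k=1$, and to $q=0.05$ with $k=2$. In general, suppose $q<q_*$ and $\log(1-q_*)/\log(1-q)$ is not an integer. Then the theorem applies for all $\alpha$ close enough to $1$, with $k$ the integer part of this ratio.

## 5 Discussion and Conclusion

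In high dimension, the $\Theta(d\log(1/\epsilon))$ bound of [1] survives, from generic initial points, when only $13.5\%$ of the coordinates are mutated. No rate below $q_*$ works for all step-size factors. Between $q_*$ and $2/5$ the bound holds although no potential of the distance and the step size satisfies the drift condition of [1]. Near an axis, the algorithm is then kept moving by harmful mutations that are accepted together with useful ones.

The results have three limitations. For a fixed $\alpha$, the interval $[q_\alpha,q_*]$ remains undecided. The dimension must be large, and we have not optimized or computed the required size. Finally, Theorem 3 does not say what precision is reached before the algorithm stalls. Corollary 1 shows that it can stall at once, but from a typical initial point with fixed $q$ it may first make progress for a long time.

## Appendix

### Proof of Lemma 1

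The second equation of (1) says $1-Q=1/(1+2\gamma(z))$. Given this, the first becomes $(1-Q)\varphi(z)/z=p$, or equivalently
$$\frac1{2p}-1=\frac{z\,(\Phi(z)-\frac12)}{\varphi(z)}=z^2+\frac{z^4}3+\frac{z^6}{3\cdot5}+\cdots.$$
The series increases continuously from $0$ to $\infty$. At $z=1$ it is less than $1+\frac13\sum_{j\ge0}5^{-j}<\frac32$, so $z(1/5)>1$. The claims about $Q$ follow from $\gamma>0$ and $\frac{d}{dz}\gamma(z)=-\varphi(z)/z^2$. ∎

### Proof of Lemma 2

(a) The derivative of $\nu\Phi(-Z)-\gamma(Z)$ is $\varphi(Z)(Z^{-2}-\nu)$. Hence the left-hand side is largest at $Z=z_\alpha$. There it is affine in $Q$, it vanishes at $Q=q_\alpha$ by (1), and its slope is
$$\frac{1+\nu}2-\nu\Phi(-z_\alpha)+\gamma(z_\alpha)\ge\frac12 .$$

(b) The first claim follows from $\partial_Z\Gamma(z,Z)=-(z^2+2-Z^2)\varphi(Z)$. Differentiation also gives
$$\frac{d}{dz}F_{q_*}(z)=2z\Big(\frac{q_*}2-(1-q_*)\gamma(z)\Big).$$
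By (1) and the monotonicity of $\gamma$, the function $F_{q_*}$ is smallest at $z_*$. Since $(1-q_*)\varphi(z_*)=z_*/5$, its value there is
$$\frac{z_*^2+1}5-\frac{z_*^2}5-\frac15=0 .$$
For $Q>q_*$ and $z>0$ we obtain $F_Q(z)\ge(Q-q_*)(\Gamma(z,0)-\Gamma(z,z))>0$. Finally, $F_Q(0)=3/10$. ∎

### Proof of Lemma 3

(a) The variables $g_i^2$ are independent, with mean $q$ and variance at most $3q$. This gives the moments of $\chi$. For the probability bound we may assume $s\ge8$. Put $\delta=s^{-1/3}\le1/2$.

If $I\ne I^\circ$, then $|\chi-1|>\delta$ or $|\xi/Z-1|\le\delta$. The first event has probability at most $3\delta$ by Chebyshev's inequality. Given $S$, the second is impossible if $Z=\infty$, and otherwise has probability at most $2\delta Z\varphi(Z/2)\le4\varphi(1)\delta\le\delta$.

(b) If $g\ne0$, then $\|m+\sigma g\|^2+\|m-\sigma g\|^2>2\|m\|^2$. So at most one of $g$ and $-g$ succeeds, and symmetry gives the first claim. If $\rho=0$, only $g=0$ succeeds.

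If $\rho>0$, then changing the sign of the component of $g$ orthogonal to $m_S$ preserves both $I$ and the conditional law of $g$. This gives the formula for $\mathbb E[Ig\mid S]$. On success $\sigma\|g\|^2\le2\rho\xi$, so $0\le\sigma\xi/\rho\le2\xi^2/\|g\|^2$. The last expression has conditional mean $2/|S|$.

(c) If some $m_i^2\ge q\|m\|^2/4$, it suffices that $i\in S$. Otherwise $\rho^2$ has mean $q\|m\|^2$ and variance at most $q^2(1-q)\|m\|^4/4$. Chebyshev's inequality gives $\Pr(\rho^2<q\|m\|^2/2)\le1-q$. The second claim follows from $1/n\le2/(n+1)$ for $n\ge1$ and $\mathbb E[1/(|S|+1)]\le1/(q(d+1))$.

(d) For $i\notin S$ the ratio $x_i/m_i$ equals $1$. For $i\in S$ it is normal with mean $1$ and some standard deviation $a>0$. Its density on $[-\frac12,\frac12]$ is at most $\sup_{a>0}a^{-1}\varphi(1/(2a))<\infty$, and $\log^2|\cdot|$ is integrable on that interval. ∎

### Proof of Proposition 1

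Suppose that $V,A,b$ exist. Choose $p$ with $q/2+(1-q)^d<p<1/5$. Fix $\|m\|$ and $\sigma$, and let $m$ approach the first coordinate axis. The success probability given $S$ is at most $1/2$ if $1\in S$. It tends to zero if $S$ is nonempty and $1\notin S$. Hence there are generic points of the given norm with $P\le p$.

Modify the algorithm by moving $m$ to such a point before every iteration, and start with $\|m_0\|=1$. The modification does not change $V$, so the truncated drift is still at most $-b$. The truncated increments are integrable, since they are bounded below and have negative mean. By [1, Theorem 1], a process with these properties falls below any given level in finite expected time. Thus $T_{1/2}<\infty$ almost surely.

On the other hand, $p<1/5$ implies $\lambda:=p\alpha^\theta+(1-p)\alpha^{-\theta/4}<1$ for some $\theta\in(0,1)$. Hence
$$\mathbb E\Big(\sum_t\sigma_t\|g_t\|\Big)^\theta\le\frac{\sigma_0^\theta\,\mathbb E\|g_0\|^\theta}{1-\lambda}.$$
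The sum bounds the total decrease of the norm. For small $\sigma_0$ it is less than $1/2$ with positive probability, a contradiction. ∎

### Proof of Lemma 4

Homogeneity follows by rescaling $\ell$. Monotonicity and the upper bound hold because $\psi_\ell(a)$ increases with $|a|$ and is at most $a^2$. Testing $\ell=\mu(m)^2$ gives
$$B(m)\ge(d/4-\sqrt d)\,\mu(m)^2\ge d\,\mu(m)^2/8 .$$
Finally, $\partial_\ell X_\ell(m)=\sum_i(m_i^2/(\ell+m_i^2))^2$ decreases strictly from $d$ to $0$. ∎

### Proof of Proposition 2

Constants depend only on $q$ and $Q$. The dimension is large, and $o(1)$ terms are uniform in the state and in $\alpha$. Write $B=B(m)$.

*Step 1: a test level.* Put
$$\ell=\max\{\ell_*,d^{1/4}\sigma^2\},\qquad r_i=\frac{m_i^2}{\ell+m_i^2},\qquad w_i=m_i^2(1-r_i)^2,\qquad W=\sum_iw_i,\qquad W_S=\sum_{i\in S}w_i .$$
Denoting derivatives of $\psi_\ell$ by dots, we have
$$w_i=\tfrac12m_i\dot\psi_\ell(m_i)=\psi_\ell(m_i)-\ell r_i^2,\qquad w_i\le\min\{m_i^2,\ell\},\qquad \dot\psi_\ell(m_i)^2\le4w_i .$$
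Since $\ell\ge\ell_*$, we have $\sum r_i^2\le\sqrt d$, and hence $\sum r_i\le d^{3/4}$. Moreover,
$$X_\ell(m)-\sqrt d\,\ell\ge B-d^{3/4}\sigma^2,\qquad W\le B+d^{3/4}\sigma^2.\tag{6}$$
The first inequality holds because $X_\ell$ increases with $\ell$ and $\ell\le\ell_*+d^{1/4}\sigma^2$. For the second, $W=B$ if $\ell=\ell_*$. Otherwise $W\le X_\ell(m)\le B+\sqrt d\,\ell=B+d^{3/4}\sigma^2$.

*Step 2: expansion.* With $r(a)=a^2/(\ell+a^2)$,
$$\tfrac12\ddot\psi_\ell(a)=(1-r(a))^2(1-4r(a))\ge1-6r(a).$$
The map $t\mapsto t/(\ell+t)$ is increasing and subadditive on $[0,\infty)$, so $r(a+b)\le2r(a)+2b^2/\ell$. Taylor's formula therefore gives
$$\psi_\ell(x_i)\ge\psi_\ell(m_i)+\sigma\dot\psi_\ell(m_i)g_i+\sigma^2g_i^2\big(1-12r_i-12\sigma^2g_i^2/\ell\big).\tag{7}$$
Define
$$y=(1-d^{-1/8})\frac{\sigma^2s}B,\qquad \Lambda=\frac{\sigma}{B(1+y)}\sum_i\dot\psi_\ell(m_i)g_i .$$
By (6), $W\le B(1+y)$. Given $S$, the variable $\Lambda$ is thus centered normal with variance at most
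$$\frac{4\sigma^2}{B(1+y)}\le\frac{C\min\{y,1\}}d.\tag{8}$$

Let $\mathcal G$ be the event that $\max_i|g_i|\le\log d$, $\chi\ge1-d^{-1/4}$ and $|\Lambda|\le1/2$. Gaussian tail bounds and Bernstein's inequality give $\Pr(\mathcal G^c)\le d^{-10}$. On $\mathcal G$, the two negative terms in (7) sum over $i$ to $O(\sigma^2d^{3/4}\log^4d)$. By (6), on $\mathcal G$,
$$B(x)\ge X_\ell(x)-\sqrt d\,\ell\ge B(1+y)(1+\Lambda),$$
and therefore
$$\Delta\log B\ge I\big(\log(1+y)+\Lambda-\Lambda^2\big).$$

Outside $\mathcal G$ we use homogeneity and monotonicity, which give $\Delta\log B\ge-2\sum_i\log^-|x_i/m_i|$. By Lemma 3(d) this sum has $L^2$ norm $O(d)$. By the Cauchy–Schwarz inequality its contribution on $\mathcal G^c$ is $O(d^{-4})$. The same bound holds for $\mathbb E[|\Lambda|;\mathcal G^c]$.

By Lemma 3(b), $\mathbb E[I\Lambda]=-D/(1+y)$, where
$$D=\frac{2\sigma}B\,\mathbb E\Big[\frac{W_S\,I\xi}{\rho};\ \rho>0\Big]\ge0 .$$
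Together with (8), this proves
$$\mathbb E[\Delta\log B]\ge(P-d^{-10})^+\log(1+y)-\frac D{1+y}-\frac{C\min\{y,1\}}d-\frac1{d^2}.\tag{9}$$

*Step 3: part (a), and large steps.* Since $W_S\le B(1+y)$, Lemma 3(b,c) gives $D/(1+y)\le8/s$. Combining (3) and (9),
$$\mathbb E[\Delta\Psi]\ge(P-d^{-10})^+\log(1+y)-C_0/d.\tag{10}$$
This proves (a).

From now on assume $\Pr(Z\le\zeta)\ge Q$, where $\zeta\le1$ will be chosen at the end. Put
$$z=\frac{\sigma s}{2\sqrt{qB}},\qquad\text{so that}\qquad y=(1-d^{-1/8})\frac{4z^2}d .$$
Lemma 3(a) gives $P\ge Q\Phi(-1)-o(1)$. By (10) there is a constant $z_1$, independent of $\zeta$, such that $\mathbb E[\Delta\Psi]\ge1/d$ whenever $z\ge z_1$.

It remains to treat $z\le z_1$. Then $y=O(1/d)$, and (3), (9) and Lemma 3(a) give
$$\frac d4\,\mathbb E[\Delta\Psi]\ge(z^2+1)\,\mathbb E[\Phi(-Z)]-\frac15-\frac d4D-o(1).\tag{11}$$

*Step 4: the bulk controls $Z$.* Let $X=X_{\ell_*}(m)=B+\sqrt d\,\ell_*$. We have $\rho^2\ge\sum_{i\in S}\psi_{\ell_*}(m_i)$. This sum has mean $qX$ and variance at most $q\ell_*X\le qX^2/\sqrt d$. By Chebyshev's inequality, the event
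$$\mathcal A=\{\rho^2\ge(1-d^{-1/8})qX\}$$
has probability $1-o(1)$. On $\mathcal A$,
$$Z\le(1+o(1))\,z\sqrt{B/X}\le z+o(1).\tag{12}$$

*Step 5: the term $D$.* Put $\omega=W_S/(qB)$, and read $\omega Z$ as $0$ when $\rho=0$. Then $\frac d4D=\mathbb E[\omega Z\,I\xi]$. Since $W_S\le\min\{\rho^2,2B\}$,
$$\omega Z=\frac{\sigma d\,W_S}{2B\rho}\le z\sqrt{2/q}\le C .$$
By Lemma 3(a) and the Cauchy–Schwarz inequality, we may replace $I$ by $I^\circ$ and restrict to $\mathcal A$ at a cost of $o(1)$. As $\mathbb E[I^\circ\xi\mid S]=\varphi(Z)$, we get
$$\frac d4D=\mathbb E[\omega Z\varphi(Z);\mathcal A]+o(1).$$
Now $\mathbb E[\omega]=W/B\le1+o(1)$ and $\operatorname{Var}\omega\le\ell W/(qB^2)\le C\ell/B$. The first inequality of (12) gives
$$\mathbb E\big[|\omega-\mathbb E\omega|\,Z;\mathcal A\big]\le C\sqrt{\ell/X}.$$
This is $o(1)$, because $\ell/X\le\max\{d^{-1/2},d^{1/4}\sigma^2/B\}$ and $\sigma^2/B=O(d^{-2})$. Hence
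$$\frac d4D\le\mathbb E[Z\varphi(Z)]+o(1).$$

*Step 6: conclusion.* Inserting this into (11) yields $\frac d4\mathbb E[\Delta\Psi]\ge\mathbb E[\Gamma(z,Z)]-o(1)$. The function $\Gamma(z,\cdot)$ is bounded and Lipschitz, uniformly for $z\le z_1$. By (12) we may therefore replace $Z$ by $\min\{Z,z\}$ at a cost of $o(1)$. The monotonicity in Lemma 2(b) then gives
$$\frac d4\,\mathbb E[\Delta\Psi]\ge Q\,\Gamma(z,\min\{\zeta,z\})+(1-Q)\,\Gamma(z,z)-o(1)\ge F_Q(z)-C\zeta-o(1).$$
By Lemma 2(b), $F_Q$ has a positive minimum on $[0,z_1]$. Choosing $\zeta$ small and then $d_0$ large proves (b). ∎

### Proof of Proposition 3

Since $\alpha\le\bar\alpha$, the hypothesis allows us to assume that both $d$ and $dh$ are large. Take $\zeta,c_0,C_0$ from Proposition 2 with $Q=q$.

We always have $Z\ge q\bar\sigma/2$. By Lemma 3(c), with probability at least $q$,
$$\rho\ge\sqrt q\,\|m\|/2,\qquad\text{and hence}\qquad Z\le\bar\sigma.\tag{13}$$
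Choose $u\ge\bar\alpha$ with $\Phi(-qu/2)\le1/20$. By Lemma 3(a), $P\le1/10$ whenever $\bar\sigma\ge u$. Put $L=\frac52(C_0+1)$, and let $dh$ be so large that $\beta L\le2$.

Up to an additive constant,
$$\Pi=(2+\beta)\log\|m\|-\Psi+\beta L\log^+\frac{d\sigma}{u\|m\|}.$$
With $\Psi$ and $\sigma$ held fixed, this expression is nondecreasing in $\|m\|$. Since $\|m'\|\le\|m\|$,
$$\Delta\Pi\le-\Delta\Psi+\beta L\Big(\log^+\frac{\bar\sigma\,\sigma'}{u\,\sigma}-\log^+\frac{\bar\sigma}u\Big).\tag{14}$$
In all states $\Delta Y\le0$. We distinguish three cases.

*Small step size: $\bar\sigma\le\zeta$.* The bracket in (14) vanishes. By (13), Proposition 2(b) applies, so $\mathbb E[\Delta\Pi]\le-c_0/d$.

*Large step size: $\bar\sigma\ge\bar\alpha u$.* The bracket equals $\Delta\log\sigma$. By (3) and Proposition 2(a),
$$\mathbb E[\Delta\Pi]\le\frac{C_0}d-\frac{4L}{10d}=-\frac1d .$$

*Intermediate step size: $\zeta<\bar\sigma<\bar\alpha u$.* The bracket is at most $h$, so $\mathbb E[\Delta\Pi]\le(C_0+4L)/d$. With probability at least $q\Phi(-2\bar\alpha u-1)-3/s$, we have (13), $\xi\ge2\bar\alpha u+1$ and $\chi\le2$. On this event,
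$$\|m\|^2-\|x\|^2=2\sigma\rho\,(\xi-Z\chi)\ge2\sigma\rho\ge\sqrt q\,\zeta\,\|m\|^2/d,$$
so $\Delta Y\le-\sqrt q\,\zeta/(2d)$. Hence $\mathbb E[\Delta Y]\le-c_1/d$ for a constant $c_1>0$.

With $v=c_1/(2(C_0+4L))$, the drift of $V_t$ is at most $-c/d$ in all three cases. ∎

### Proof of Proposition 4

Write $U=U_J$, $R=\|m_{J^c}\|$ and $\nu=z_\alpha^{-2}<1$. Let $\mathcal H=\{S\cap J\ne\emptyset\}$ and $Q=\Pr(\mathcal H)\le q_\alpha-\eta$. The first equation of (1) shows that $Q<2/5$. Since $p_\alpha=(1-\alpha^{-1/2})/(\alpha^2-\alpha^{-1/2})$,
$$\Delta U=\Delta(R^2)+\sigma^2s\,\nu\,(I-p_\alpha).$$

*On $\mathcal H$.* We have $\Delta(R^2)=I\,(2\sigma\langle m_{J^c},g\rangle+\sigma^2\|g_{J^c}\|^2)$. By Lemma 3(b), given $S$, the first term has nonpositive mean, the second has mean at most $\sigma^2|S\setminus J|/2$, and $I$ has mean at most $1/2$. The set $S\setminus J$ is independent of $\mathcal H$. Therefore
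$$\mathbb E[\Delta(R^2)+\sigma^2s\nu I;\ \mathcal H]\le\sigma^2s\,\frac{Q(1+\nu)}2.\tag{15}$$

*On $\mathcal H^c$.* By (2),
$$\frac{\Delta(R^2)}{\sigma^2s}+\nu I=\nu I-(\xi/Z-\chi)^+\le\nu I^\circ-(\xi/Z-1)^++|I-I^\circ|+|\chi-1|.\tag{16}$$
Given $S$, the first two terms on the right have total mean $\nu\Phi(-Z)-\gamma(Z)$. Lemmas 2(a) and 3(a) now give, for $s$ large in terms of $\eta$,
$$\mathbb E[\Delta U]\le\sigma^2s\Big(-\frac\eta2+4s^{-1/3}+\sqrt{3/s}\Big)\le-\frac\eta4\,\sigma^2s.\tag{17}$$

We need a second bound for small step sizes. Use $(\xi/Z-\chi)^+\ge\xi^+/Z-\chi$ in the equality of (16). Together with (15), this gives
$$\mathbb E[\Delta U]\le3\sigma^2s-2\varphi(0)\,\sigma\,\mathbb E[\rho;\mathcal H^c].$$
By Jensen's inequality, $\mathbb E[\rho;\mathcal H^c]=(1-Q)\,\mathbb E\|m_{S\setminus J}\|\ge qR/2$. A suitable convex combination of this bound and (17) yields
$$\mathbb E[\Delta U]\le-c\,\sigma\,(\sigma s+qR).$$

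Since $\alpha^2-\alpha^{-1/2}\ge h$, we have $\kappa\le s/h\le sd$, and so $q\sqrt\kappa\le s$. Hence $\sigma s+qR\ge q\sqrt U$. By concavity of the square root,
$$\mathbb E[\Delta\sqrt U]\le\frac{\mathbb E[\Delta U]}{2\sqrt U}\le-\frac c2\,q\sigma .$$
Summing over $t$ and using $\sqrt U\le R+\sigma\sqrt{s/h}$ gives the second inequality of (4). The first follows from $\mathbb E|g_i|\le q$. ∎

### Proof of Lemma 5

Condition on $S$, and let $n=|S|\ge1$. The entries outside $S$ do not change, so
$$\log\frac{\|m\|}{\|m'\|}\le\log^+\frac{\rho}{\|x_S\|}.$$
For $n\le3$ this is at most $\sum_{i\in S}\log^-|x_i/m_i|$, which has bounded mean by Lemma 3(d).

For $n\ge4$, the point $x_S$ lies on the line through $m_S$ with direction $g$. Hence $\|x_S\|^2\ge\rho^2(1-\xi^2/\|g\|^2)$, and
$$\log^+\frac\rho{\|x_S\|}\le\frac{\xi^2}{2(\|g\|^2-\xi^2)}.$$
The variable $\|g\|^2-\xi^2$ is chi-squared with $n-1$ degrees of freedom and independent of $\xi$. The right-hand side thus has mean $1/(2(n-3))$.

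In both cases the conditional mean is at most $C/n$. Lemma 3(c) completes the proof. ∎

### Proof of Theorem 1

Write $T=T_\epsilon$. The process $V_t$ of Proposition 3 is integrable, because $Y_t$ has bounded increments and $\Pi$ is nonnegative with drift bounded above. Also $V_{t\wedge T}\ge Y_{t\wedge T}\ge\log\epsilon-1/d$. Hence
$$\frac cd\,\mathbb E[t\wedge T]\le V_0-\mathbb E[V_{t\wedge T}]\le\log\frac{\|m_0\|}\epsilon+\frac1d+v\,\Pi(m_0,\sigma_0).$$
By Lemma 4,
$$d\,\Pi(m_0,\sigma_0)\le d\log\frac{8\|m_0\|^2}{d\,\mu(m_0)^2}+\frac{C(1+|\log\bar\sigma_0|)}h .$$
The first term is at least $d\log4$, so it absorbs the terms of order $1$ and $1/h=O(d)$. Letting $t\to\infty$ proves the upper bound.

For the lower bound we may assume $\mathbb E[T]<\infty$. The decrements of $\log\|m_t\|$ are nonnegative, so Lemma 5 and monotone convergence give
$$\log\frac{\|m_0\|}\epsilon\le\mathbb E\sum_{t<T}\log\frac{\|m_t\|}{\|m_{t+1}\|}\le\frac C{qd}\,\mathbb E[T].\qquad∎$$

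### Proof of Theorem 2

Convergence and (5) follow from (4) with $J=\{i\}$.

Fix $r\in(\epsilon,\|m_0\|)$ and a small $\delta\in(0,\|m_0\|-r)$. With positive probability, the first iteration mutates all coordinates and lands within distance $\delta$ of $(r,0,\dots,0)$. This offspring is accepted. By Lemma 3(b), every iteration fails with probability at least $q/2$. With positive probability, therefore, enough failures follow to make $\sigma\le\delta$.

Apply (5) from this state. If $\delta$ is small enough, Markov's inequality gives $|m_{\infty,1}|>\epsilon$ with probability at least $1/2$. Since $\|m_t\|$ is nonincreasing, this implies $T_\epsilon=\infty$. ∎

### Proof of Corollary 1

For large $d$ we have $\mu(m_0)=1/d$, $1\le\|m_0\|\le2$ and $\bar\sigma_0=1/\|m_0\|$. Theorem 1 gives the first claim.

If $q<q_*$, put $\eta=(q_*-q)/2$. By Lemma 1, $q\le q_{\alpha_d}-\eta$ for large $d$. Then (5) gives
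$$\mathbb E|m_{\infty,1}-1|\le C\big(d^{-1/2}+(d\log\alpha_d)^{-1/2}\big)\to0,$$
and the second claim follows from Markov's inequality. ∎

### Proof of Theorem 3

Fix a large $d$. Proposition 4 applies to every $J$ with $|J|=k$. In particular, from every state $\mathbb E\sum_t\sigma_t<\infty$, and almost surely $\sigma_t\to0$ and $m_t$ converges.

*At most $k$ entries survive.* Take $\zeta$ from Proposition 2 with $Q=1-(1-q)^{k+1}$, and put $M=s/(2\zeta)\ge1$. Let $a_t$ be the $(k+1)$-th largest of the numbers $|m_{t,i}|$, and let $\tau$ be the first time with $a_t<M\sigma_t$.

Before $\tau$, we have $Z\le\zeta$ whenever $S$ contains the index of one of the $k+1$ largest entries. Thus Proposition 2(b) applies. By Lemma 4 and Jensen's inequality,
$$\frac{c_0}d\,\mathbb E[t\wedge\tau]\le\mathbb E[\Psi(m_{t\wedge\tau},\sigma_{t\wedge\tau})]-\Psi(m_0,\sigma_0)\le2\log\|m_0\|+\beta\log\mathbb E\sum_j\sigma_j-\Psi(m_0,\sigma_0).$$
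Hence $\tau<\infty$ almost surely, from every state with $m$ generic. By the Markov property, $a_t<M\sigma_t$ infinitely often. Since $\sigma_t\to0$, the limit has at most $k$ nonzero entries.

*Recurrence.* Call the state at time $t$ *regular* if $a_t<M\sigma_t$ and $\sigma_t\le\alpha\|m_t\|$. We show that regular states occur infinitely often.

While $\sigma>\alpha\|m\|$, we have $Z\ge s/2$, and hence $P\le1/10$. Lemma 5 then gives
$$\mathbb E\Big[\Delta\log\frac\sigma{\|m\|}\Big]\le-\frac h8+\frac Cs\le-\frac h{16}.$$
The quantity $\log(\sigma/\|m\|)$ decreases by at most $h/4$ per iteration. By additive drift, a time with $\sigma\le\alpha\|m\|$ is reached almost surely. At the first such time $\sigma>\|m\|$, so the state is regular. Thus every time with $a_t<M\sigma_t$ is regular or is followed by a regular time.

*At least $k$ entries survive.* Let $\mathcal E$ be the event that the limit has at least $k$ nonzero entries. We bound its probability from below, uniformly over regular initial states.

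By scale invariance assume $\sigma=1$. Let $J$ index the $k$ entries of largest modulus, and relabel so that $m_1$ is the largest. Then $|m_1|\ge b:=1/(\alpha\sqrt d)$, and the entries outside $J$ have modulus less than $M$. Put
$$\theta=\frac b{4\sqrt k},\qquad J_0=\{i\in J:|m_i|<\theta\},$$
and let $0<\delta\le b/4$. Consider the event that $S=\{1\}\cup J_0\cup J^c$ and that the offspring satisfies the following:

- $x_1$ is obtained by moving $m_1$ toward zero by an amount in $[b/3,b/2]$;
- $x_i\in[\theta,2\theta]$ for all $i\in J_0$;
- $\|x_{J^c}\|\le\delta$.

The first coordinate lowers $f$ by at least $b^2/3$. The others raise it by at most $4k\theta^2+\delta^2\le5b^2/16$. The offspring is therefore accepted. Every displacement involved is at most $M+1$, and the admissible values of the mutated entries form a set whose volume is bounded below. The probability of this event thus has a positive lower bound that is independent of the regular state.

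Next, a fixed number of failures, each of probability at least $q/2$, makes $\sigma\le\delta$. At that point all entries in $J$ have modulus at least $\theta$, and $\|m_{J^c}\|\le\delta$. By (4) and Markov's inequality, the probability that some entry in $J$ converges to zero is at most
$$kC\delta\,\big(1+\sqrt{s/h}\big)/\theta .$$
Fix $\delta$ so that this is at most $1/2$.

We have shown that the conditional probability of $\mathcal E$, given the history up to time $t$, exceeds a fixed positive constant for infinitely many $t$. By Lévy's zero–one law this conditional probability converges to $\mathbf 1_{\mathcal E}$. Hence $\mathcal E$ holds almost surely. ∎
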